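# When Do Simulator-Trained Attacks on Robust Federated Learning Transfer? Sharp Exponents and a Critical Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a poisoning attack on federated learning loses when it is optimized in a simulator whose data distribution has Wasserstein error $\delta$. Li, Sun and Zheng bounded this loss for plain averaging, full participation and strongly convex losses, with a bound that grows with the horizon. We prove a bound for every coordinate-wise trimmed mean, from the average to the median, that allows subsampling, minibatches and nonconvex losses. When subsampling occasionally gives the attackers control of a round, the bound is independent of the horizon and has an explicit exponent in $\delta$. When this exponent is below one, it is attained for the median. With full participation and strongly convex losses, we determine a critical batch size up to a universal constant. Above it, small learning rates give loss $O(\delta)$ for every horizon. Below it, constant loss can be unavoidable after $O(\log(1/\delta))$ rounds.

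## 1 Introduction

Federated learning (FL) lets many workers train one model while keeping their data local, and it exposes that model to workers who send crafted updates. A common defense replaces the average of the updates by a coordinate-wise trimmed mean or median [6]. Li, Sun and Zheng [1] showed experimentally that model-based reinforcement learning (RL) can defeat robust aggregation. Their attackers estimate the benign data distribution, build a simulator from the estimate, and deploy the policy learned there.

The main theorem of [1] bounds the resulting loss of attack performance over $H$ rounds by
$$2H\epsilon\delta\,[(L+L_v)L_z\eta+2L]. \tag{1}$$
Here $\delta$ is the estimation error, $\epsilon$ the benign fraction, $\eta$ the learning rate, and $L,L_z,L_v$ are Lipschitz constants. The theorem assumes a strongly convex loss, an undefended averaging server, no subsampling and batch size one. It therefore leaves open whether a simulator is reliable against a defended server. We show that the answer depends on the subsampling rate and the batch size.

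**Our contributions.** First, we bound the loss for all trimmed means, subsampling rates and batch sizes, without convexity (Theorem 1). In the setting of [1], the bound improves (1) by a factor of $H$ and no longer needs convexity. Second, we show that under subsampling the horizon-free rate can be a fractional power $\delta^\vartheta$, and we find $\vartheta$ exactly for the median (Theorem 2). Third, we determine the order of the batch size at which transfer breaks down for strongly convex losses (Theorem 3). For the median of $K$ workers, at most a quarter of them malicious, and condition number $\kappa\ge2$, this order is $\kappa\sqrt K$.

## 2 Related Work

**Poisoning attacks and defenses.** The framework of [1] was extended to backdoor attacks in [12]. One worker can dictate a plain average [10, 11], and subsampling can produce rounds with a malicious majority [9]. We use both facts. Boudou et al. study the algorithmic stability of robust aggregation [7]. They also show that trimmed-mean updates are non-expansive for separable convex losses but need not be for general strongly convex ones [8]. We quantify the batch size that restores contraction for the attackers' control problem.

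**Planning with inaccurate models.** Our comparison of value functions follows the simulation-lemma argument of [1–4]. The usual condition for a horizon-free Lipschitz value function is a discounted contraction with the action held fixed [2, 3]. We match different actions at different states, as in lax bisimulation [13]. Maran, Metelli and Restelli [5] prove that discounted value functions of expanding systems are Hölder continuous, with a sharp exponent given by a ratio of logarithms. Our exponent has the same form, with rounds controlled by the attackers playing the role of discounting. Theorem 2 uses a clipped linear map like theirs.

## 3 Problem Overview

**Federated learning.** There are $K$ workers with data distributions $P_1,\dots,P_K$. The objective is $f(\theta)=\frac1K\sum_i\mathbb E_{z\sim P_i}\ell(\theta,z)$. The model lies in a compact convex set $\Theta\subset\mathbb R^d$ of diameter $D$, with Euclidean projection $\Pi$. The Lipschitz and strong convexity assumptions of [1] already force a bounded domain, and we make the projection explicit.

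In each round the server samples $w$ workers uniformly without replacement. Each sampled benign worker sends the mean gradient of $B$ fresh i.i.d. samples from its distribution. The server updates
$$\theta^{t+1}=\Pi\big(\theta^t-\eta\,\mathrm{TM}(\text{received vectors})\big).$$
In each coordinate, $\mathrm{TM}$ discards the $b$ smallest and $b$ largest values and averages the remaining $k=w-2b\ge1$. Thus $b=0$ is FedAvg and $b=\lfloor(w-1)/2\rfloor$ is the median.

**Threat model.** There are $M$ cooperating attackers, with $1\le M<K$, and we set $\epsilon=(K-M)/K$. In each round they observe $\theta^t$ and the number $m$ of sampled attackers. They then choose any $a\in(\mathbb R^d)^m$ without seeing the current benign gradients.

A round is a *takeover* if $m\ge w-b$, and *ordinary* otherwise. In a takeover, the attackers can force any aggregate by all sending that vector. Let $q=\Pr(m\ge w-b)$.

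## 4 The Attackers' MDP and Its Simulator

As in [1], the reward in round $t$ is $f(\theta^{t+1})-f(\theta^t)$. The return over $H$ rounds is therefore $\mathcal J(\pi)=\mathbb E_\pi[f(\theta^H)-f(\theta^0)]$. We count all rounds, including those with $m=0$. The performance loss is
$$\mathrm{Gap}(\pi)=\sup_{\pi'}\mathcal J(\pi')-\mathcal J(\pi),$$
where $\pi'$ ranges over randomized history-dependent policies.

The simulator replaces every benign $P_i$ by one estimate $\widetilde P$, which turns $f$ into $\widetilde f$. Let $T_{m,a}h(\theta)$ and $\widetilde T_{m,a}h(\theta)$ be the expected value of $h$ at the next model in the true and simulated systems. The simulator's Bellman recursion is
$$\widetilde V_0=\widetilde f,\qquad \widetilde V_{j+1}=\mathbb E_m\sup_a\widetilde T_{m,a}\widetilde V_j .$$

A Markov policy $\widetilde\pi$ is *$\zeta$-optimal for the simulator* if, with $j+1$ rounds left, it attains this supremum within $\zeta_j$ at every $(\theta,m)$, where $\sum_j\zeta_j\le\zeta$. The case $\zeta=0$ corresponds to [1]. We allow $\zeta>0$ because the action space is not compact.

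## 5 Impact of Inaccurate Distribution Learning under Robust Aggregation

We keep the data assumption of [1] and weaken its assumption on the loss.

**Assumption 1.** *$W_1(\widetilde P,P_i)\le\delta$ for every benign worker $i$.*

**Assumption 2.** *Let $\alpha\le\beta$ be real numbers of any sign, and put $\mu=\frac{\alpha+\beta}2$ and $r=\frac{\beta-\alpha}2$. With gradients taken in $\theta$:*

1. *$\ell$ is $L$-Lipschitz in $(\theta,z)$;*
2. *$\nabla\ell$ is $L_z$-Lipschitz in $z$;*
3. *$\|\nabla\ell(\theta',z)-\nabla\ell(\theta,z)-\mu(\theta'-\theta)\|\le r\|\theta'-\theta\|$.*

The last condition holds whenever the Hessian has eigenvalues in $[\alpha,\beta]$.

Trimming retains different workers in different coordinates, and this reduces the curvature that the update can rely on. We measure the effect by
$$\chi=\min\Big\{\frac{2b}{k},\ \frac{w}{\sqrt{(b-M)_+}}\Big\},\qquad \rho=\mu-r\sqrt{1+\chi/B},$$
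with $w/0=\infty$. We also set
$$\Lambda=\frac{\min\{w,K-M\}}k,\qquad \Delta=\eta\Lambda L_z\delta,$$
$$\lambda=\Big[\big(|1-\eta\mu|+\eta r\sqrt{1+\chi/B}\big)^2+\eta^2r^2\Lambda/B\Big]^{1/2}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\widetilde\pi$ be $\zeta$-optimal for the simulator. Let $N\in\{1,\dots,H\}$ satisfy $\Pr(N>j)=(1-q)^j$ for $0\le j<H$. Then*
$$\mathrm{Gap}(\widetilde\pi)\le \zeta+2L\epsilon\delta+L\,\mathbb E\min\Big\{D,\ 2\Delta\sum_{j<N}\lambda^j\Big\}. \tag{2}$$
*If $b=0$ and $w=K$, then $\lambda$ may be replaced by $\eta r/2$.*

The following bounds hold for every horizon. We state them for $\zeta=0$; in general, add $\zeta$. Appendix B contains the proofs.

**Corollary 1.**

*(a) If $(1-q)\lambda<1$, then*
$$\mathrm{Gap}(\widetilde\pi)\le2L\epsilon\delta+\frac{2L\Delta}{1-(1-q)\lambda}.$$

*(b) If $q>0$ and $(1-q)\lambda\ge1$, put*
$$\vartheta=\frac{-\ln(1-q)}{\ln\lambda}\in(0,1],\qquad x=\min\Big\{1,\frac{2\lambda\Delta}{(\lambda-1)D}\Big\}.$$
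*Then*
$$\mathrm{Gap}(\widetilde\pi)\le2L\epsilon\delta+LD\cdot\begin{cases}x^\vartheta/(1-\vartheta),&\vartheta<1,\\ x\,(1+\ln(1/x)),&\vartheta=1.\end{cases}$$

*(c) Suppose $\alpha>0$, put $\kappa=\beta/\alpha$, and let*
$$B>B_*:=\chi\,\frac{(\kappa-1)^2}{4\kappa}.$$
*Then $\rho>0$. For $\eta\le\min\{1/\beta,\ \rho/(\rho^2+r^2\Lambda/B)\}$ and any $q$,*
$$\mathrm{Gap}(\widetilde\pi)\le2L\epsilon\delta+4L\Lambda L_z\delta/\rho .$$

*(d) If $b=0$, $w=K$ and $\eta r\le1$, then $\mathrm{Gap}(\widetilde\pi)\le2L\epsilon\delta(1+2\eta L_z)$.*

By (a) and (b), any positive takeover probability gives a horizon-free guarantee for nonconvex losses.

Part (d) covers the setting of [1] for all $\eta\le2/\beta$. It is at most $1/H$ times (1), evaluated at the estimate of $L_v$ given there. We do not use Lemma 4 of [1], whose constant needs correction: for $\ell=\frac\alpha2\|\theta-z\|^2$ and $\eta\alpha\le1$, the fixed-action update has Lipschitz constant $1-\epsilon\eta\alpha$, which exceeds the stated $\epsilon(1-\eta\alpha)$.

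## 6 Tightness of the Bounds

### 6.1 Impact of subsampling

The fractional exponent in Corollary 1(b) is attained in one dimension (see Appendix C).

**Theorem 2.** *Let the server use the median with $w$ odd and $0<q<1$. Take $\Theta=[-1,1]$, $z\in[0,1]$ and $\ell(\theta,z)=-\frac\gamma2(\theta-z)^2$ with $\gamma>0$, so that $\lambda=1+\eta\gamma$. Put $\vartheta=-\ln(1-q)/\ln\lambda$. For every $\delta\in(0,1]$ there are data satisfying Assumption 1 and an initial model such that, for every $H$, every $0$-optimal simulator policy has*
$$\mathrm{Gap}(\widetilde\pi)\ge\frac\gamma2\Big[(1-q)(\delta/2)^\vartheta-(1-q)^H-\delta^2\Big].$$

For $\vartheta<1$, the worst loss over all horizons is therefore of exact order $\delta^\vartheta$.

### 6.2 Impact of the batch size

The threshold $B_*$ has the right order for every rule in the family that trims at least $M$ values from each side. The lower bound also applies to attackers who keep learning during the attack (see Appendix D).

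**Theorem 3.** *There is a universal $c>0$ with the following property. Let $w=K$, $1\le M\le b$, $\alpha<\beta$ and $\eta\max\{|\alpha|,|\beta|\}\le1$. Suppose that*
$$\mu<r\sqrt{1+c\chi/B}, \tag{3}$$
*which for $\alpha>0$ means $B<cB_*$. Then there are constants $L,L_z,D,C,\delta_0$, independent of $\delta$ and $H$, such that the following holds for all $0<\delta\le\delta_0$ and $H\ge C\ln(1/\delta)$.*

*There are two FL systems with the same quadratic loss and the same simulator, both satisfying Assumptions 1 and 2, such that every policy has $\mathrm{Gap}\ge1/3$ in at least one of them. In each system, all benign workers share one finitely supported distribution. The dimension is $O(H^{KB})$.*

Below $cB_*$, no dimension-free bound of the form $\mathrm{poly}(H)\,\delta^p$ with $p>0$ is possible, even for i.i.d. data and strongly convex quadratics. For $\kappa\ge2$ and full participation, the critical batch sizes are:

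| Aggregation rule | Order of $B_*$ |
|---|---|
| FedAvg | $0$ |
| Trimmed mean, $M\le b\le K/3$ | $\kappa b/K$ |
| Median, $M\le K/4$ | $\kappa\sqrt K$ |
| Median, $M=b$ | $\kappa K$ |

## 7 Conclusion

Against trimmed means, simulator-trained attacks transfer uniformly in the horizon when takeovers occur or when batches are large enough to restore contraction. Without these conditions, transfer can fail completely.

Our analysis does not cover Krum, the geometric median, FLTrust or norm clipping. The exact constant in the critical batch size remains open, as do the best exponent for other trimmed means and a version of Theorem 3 in fixed dimension.

# Appendix

## A Broader Impact

These results concern the reliability of an existing attack framework. They indicate when a defender should expect an attacker with approximate data to perform almost as well as one with exact data.

## B Proof of Theorem 1

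### B.1 Preliminaries

The rule $\mathrm{TM}$ is monotone in each scalar input and commutes with a common translation of its inputs. In one dimension it is continuous and piecewise linear. On each piece, its gradient has $k$ entries equal to $1/k$ and the rest zero. Applying this in each coordinate gives
$$\|\mathrm{TM}(x)-\mathrm{TM}(x')\|\le\min\Big\{\frac1k\sum_i\|x_i-x_i'\|,\ \Big(\frac1k\sum_i\|x_i-x_i'\|^2\Big)^{1/2}\Big\}. \tag{4}$$

Centered perturbations have a smaller effect on the expectation. The next proof uses the rank weights familiar from the theory of $L$-statistics [14].

**Lemma 1.** *Let $m\le M$, $n=w-m$ and $a\in\mathbb R^m$. Let $(X_i,Y_i)_{i\le n}$ be i.i.d. real pairs with $\mathbb EY_1=0$ and $\mathbb EY_1^2<\infty$. Then*
$$\big|\mathbb E[\mathrm{TM}(X+Y,a)-\mathrm{TM}(X,a)]\big|^2\le\chi\,\mathbb EY_1^2 .$$

*Proof.* We may assume $n\ge1$. Add independent uniform noise on $[0,\nu]$ to each $X_i$. By (4), it suffices to prove the claim for these variables and let $\nu\to0$. For each $t$, the values $X_i+tY_i$ are now almost surely distinct from one another and from the entries of $a$.

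Let $\omega_t(s)$ be $n/k$ times the probability that the value $s$ is retained when the other inputs are $(X_i+tY_i)_{i\ge2}$ and $a$. Differentiation in $t$, Fubini's theorem and symmetry give
$$\mathbb E[\mathrm{TM}(X+Y,a)-\mathrm{TM}(X,a)]=\int_0^1\mathbb E\big[Y_1\,\omega_t(X_1+tY_1)\big]\,dt .$$
Write $\omega=\omega_t(X_1+tY_1)$. Since $Y_1$ is centered, Cauchy–Schwarz reduces the claim to $\operatorname{Var}\omega\le\chi$.

The expected number of retained benign values is $k\,\mathbb E\omega$. Hence $(n-2b)/k\le\mathbb E\omega\le1$. As $0\le\omega\le n/k$,
$$\operatorname{Var}\omega\le\mathbb E\omega\,(n/k-\mathbb E\omega)\le2b/k .$$

Now suppose $b>M$. For fixed $s$, the number of other benign values below $s$ is binomial with $n-1$ trials. The value $s$ is retained for at most $k$ values $i$ of this count. Each of them satisfies $i\ge b-M$ and $n-1-i\ge b-M$. By Stirling's bounds, each has probability at most
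$$\sqrt{\frac{n-1}{2\pi i(n-1-i)}}\le\frac1{\sqrt{b-M}},$$
whatever the success probability. Thus $\omega\le w/\sqrt{b-M}$. Since $\mathbb E\omega\le1$, we get $\operatorname{Var}\omega\le\mathbb E\omega^2\le w/\sqrt{b-M}$. ∎

### B.2 From one-step errors to total returns

Define the simulator's value functions conditioned on ordinary rounds:
$$U_0=\widetilde f,\qquad U_{j+1}=\mathbb E\big[\sup_a\widetilde T_{m,a}U_j\ \big|\ m<w-b\big].$$
If $q=1$, set $U_j=0$ for $j\ge1$.

In a takeover the attackers can reach any point of $\Theta$, so $\sup_a\widetilde T_{m,a}h=\sup_\Theta h$. Induction then gives constants $c_j$ with
$$\widetilde V_j=(1-q)^jU_j+c_j . \tag{5}$$

**Lemma 2.** *Suppose that each $U_j$ is $L\lambda^j$-Lipschitz. Suppose also that $|T_{m,a}h-\widetilde T_{m,a}h|\le\Delta\operatorname{Lip}(h)$ for all $m$, $a$ and Lipschitz $h$. Then (2) holds.*

*Proof.* Let $G$ be the number of rounds after the last takeover, with $G=H$ if there is none. Then $N=\min\{G+1,H\}$ has the law stated in Theorem 1. Put $S=\sum_{j<N}\lambda^j$. Define $u_g=\max_\Theta U_g$ for $g<H$, and $u_H=\mathbb EU_H(\theta^0)$.

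The attacker counts are i.i.d. and do not depend on the policy. Given $G=g$, the last $g$ counts remain independent, with the ordinary conditional law. The transition given $(\theta,m,a)$ is unchanged. Write $\mathbb E^g$ for expectation in the true system under this conditioning.

For any policy $\pi$ and any $j<g$, the hypotheses give
$$\mathbb E^g_\pi U_j(\theta^{H-j})\le\mathbb E^g_\pi U_{j+1}(\theta^{H-j-1})+L\lambda^j\Delta .$$
Also $\mathbb E^g_\pi U_g(\theta^{H-g})\le u_g$. Summing these inequalities yields
$$\mathbb E^g_\pi\widetilde f(\theta^H)\le u_g+L\Delta S .$$

By (5), the action of $\widetilde\pi$ with $j+1$ rounds left maximizes $\widetilde T_{m,a}U_j$ within $\zeta_j(1-q)^{-j}$. So for $j<g$,
$$\mathbb E^g_{\widetilde\pi}U_j(\theta^{H-j})\ge\mathbb E^g_{\widetilde\pi}U_{j+1}(\theta^{H-j-1})-L\lambda^j\Delta-\zeta_j(1-q)^{-j}.$$
If $g<H$, the takeover round gives the same inequality for $j=g$, with $u_g$ as the first term on the right. In both cases,
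$$\mathbb E^g_{\widetilde\pi}\widetilde f(\theta^H)\ge u_g-L\Delta S-\sum_{j<N}\zeta_j(1-q)^{-j}.$$

The two conditional expectations also differ by at most $LD$. Hence
$$\mathbb E^g_\pi\widetilde f(\theta^H)-\mathbb E^g_{\widetilde\pi}\widetilde f(\theta^H)\le L\min\{D,2\Delta S\}+\sum_{j<N}\zeta_j(1-q)^{-j}.$$
Average over $G$. The last sum has mean at most $\zeta$. Finally, Assumptions 1 and 2.1 give $|f-\widetilde f|\le L\epsilon\delta$, so replacing $\widetilde f$ by $f$ costs at most $2L\epsilon\delta$. ∎

### B.3 Lipschitz constants through matched actions

**Lemma 3.** *Fix $\theta,\theta'\in\Theta$, a count $m$ and an action $a$. There are an action $a'$ and a coupling of the simulated successors $\theta_+$ of $(\theta,a)$ and $\theta'_+$ of $(\theta',a')$ such that*
$$\mathbb E\|\theta'_+-\theta_+\|\le\lambda\|\theta'-\theta\| .$$
*Consequently, $U_j$ is $L\lambda^j$-Lipschitz. If $b=0$ and $w=K$, both claims hold with $\eta r/2$ in place of $\lambda$.*

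*Proof.* Put $u=\theta'-\theta$ and $v(z)=\nabla\ell(\theta',z)-\nabla\ell(\theta,z)$. With expectations under $\widetilde P$, let
$$\bar v=\mathbb Ev,\qquad e=\bar v-\mu u,\qquad \varsigma^2=\mathbb E\|v-\bar v\|^2 .$$
Assumption 2.3 gives
$$\|e\|^2+\varsigma^2=\mathbb E\|v-\mu u\|^2\le r^2\|u\|^2. \tag{6}$$

Use the same samples at both states. The $n=w-m$ benign gradients then satisfy $x_i'=x_i+\bar v+y_i$. The pairs $(x_i,y_i)$ are i.i.d., with $\mathbb Ey_i=0$ and $\mathbb E\|y_i\|^2=\varsigma^2/B$.

Obtain $a'$ by adding $\bar v$ to every vector in $a$. Then
$$\mathrm{TM}(x',a')-\mathrm{TM}(x,a)=\bar v+R,\qquad R=\mathrm{TM}(x+y,a)-\mathrm{TM}(x,a).$$
Lemma 1, summed over coordinates, gives $\|\mathbb ER\|\le\varsigma\sqrt{\chi/B}$. Inequality (4) gives $\mathbb E\|R\|^2\le\Lambda\varsigma^2/B$.

Before projection, the successors differ by $(1-\eta\mu)u-\eta(e+R)$. By Cauchy–Schwarz and (6), the mean of this vector has norm at most
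$$|1-\eta\mu|\,\|u\|+\eta\big(\|e\|+\varsigma\sqrt{\chi/B}\big)\le\big(|1-\eta\mu|+\eta r\sqrt{1+\chi/B}\big)\|u\| .$$
Its variance is at most $\eta^2r^2\Lambda\|u\|^2/B$, so its second moment is at most $\lambda^2\|u\|^2$. The first claim follows because $\Pi$ is non-expansive.

If $b=0$ and $w=K$, then $m=M\ge1$. We can instead choose $a'$ with $\sum a_i'=\sum a_i-n\bar v+Ku/\eta$. The difference before projection becomes $-\frac\eta K\sum_iy_i$. Its root mean square is at most $\eta r\|u\|\sqrt{K-1}/K\le\eta r\|u\|/2$.

For Lipschitz $h$, the coupling gives
$$\widetilde T_{m,a}h(\theta)\le\sup_{a'}\widetilde T_{m,a'}h(\theta')+\lambda\operatorname{Lip}(h)\|u\|.$$
Take the supremum over $a$, exchange $\theta$ and $\theta'$, and average over ordinary $m$. This gives $\operatorname{Lip}(U_{j+1})\le\lambda\operatorname{Lip}(U_j)$, and $\operatorname{Lip}(U_0)\le L$. ∎

The lemma concerns only the simulator, whose benign workers are identically distributed. The true workers may be heterogeneous.

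### B.4 Distance between true and simulated transitions

**Lemma 4.** *For Lipschitz $h$, $|T_{m,a}h-\widetilde T_{m,a}h|\le\Delta\operatorname{Lip}(h)$.*

*Proof.* Condition on the set of sampled benign workers. Couple each of their samples optimally with a sample from $\widetilde P$, independently across samples. Each batch gradient then differs from its simulated counterpart by at most $L_z\delta$ in expected norm. There are at most $\min\{w,K-M\}$ such gradients. By (4), the successors are within $\eta\Lambda L_z\delta=\Delta$ in expectation. ∎

### B.5 Bounds on the performance loss

Theorem 1 follows from Lemmas 2, 3 and 4.

*Proof of Corollary 1.* For (a), use $\mathbb E\sum_{j<N}\lambda^j=\sum_{j<H}((1-q)\lambda)^j$.

For (b), the case $x=1$ is immediate. Otherwise $2\Delta\sum_{j<N}\lambda^j\le Dx\lambda^{N-1}$. For $t\ge1$,
$$\Pr(\lambda^{N-1}>t)\le(1-q)^{\lfloor\log_\lambda t\rfloor+1}\le t^{-\vartheta}.$$
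Hence $\mathbb E\min\{1,x\lambda^{N-1}\}\le x+x\int_1^{1/x}t^{-\vartheta}\,dt$, which gives both cases.

For (c), the identity $\mu^2-r^2=\alpha\beta$ shows that $\rho>0$ exactly when $B>B_*$. The condition on $\eta$ gives
$$\lambda^2=1-2\eta\rho+\eta^2(\rho^2+r^2\Lambda/B)\le1-\eta\rho .$$
So $\lambda\le1-\eta\rho/2$, and (a) applies.

For (d), apply (a) with $\eta r/2\le1/2$ in place of $\lambda$, noting that $\Lambda=\epsilon$. ∎

## C Proof of Theorem 2

Let $\widetilde P$ and the attackers' data be the point mass at $0$. Let all benign data be the point mass at $\delta$, and take $\theta^0=\delta$. Then $f(\theta)=-\frac\gamma2(\theta-\epsilon\delta)^2$ up to a constant. The attackers can keep the true model at $\delta$ by sending zero, so
$$\mathrm{Gap}(\widetilde\pi)\ge\frac\gamma2\big[\Pr{}_{\widetilde\pi}(\theta^H=-1)-\delta^2\big].$$

In an ordinary round, the benign workers agree and form a majority. The update is then $\theta\mapsto\Pi(z+\lambda(\theta-z))$, with $z=0$ in the simulator and $z=\delta$ in the true system. Thus
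$$U_j(\theta)=-\tfrac\gamma2\min\{1,\lambda^{2j}\theta^2\},$$
which has its unique maximum at $0$.

By (5), in every takeover $\widetilde\pi$ chooses an action whose simulated successor is $0$. The true benign gradients exceed the simulated ones by $\gamma\delta$. Since the median is monotone, the true successor is at most $0$.

After $j$ further ordinary rounds, the true model is at most $\max\{-1,\delta(1-\lambda^j)\}$. This equals $-1$ once $j\ge j_0=\lceil\log_\lambda(2/\delta)\rceil$. With $G$ as in Lemma 2,
$$\Pr{}_{\widetilde\pi}(\theta^H=-1)\ge\Pr(j_0\le G<H)\ge(1-q)^{j_0}-(1-q)^H .$$
Finally, $(1-q)^{j_0}\ge(1-q)(\delta/2)^\vartheta$. ∎

## D Proof of Theorem 3

We first show that Lemma 1 is tight for batch means. We then use the resulting bias to create an unstable direction, and finish with a two-point indistinguishability argument.

Put $n=K-M$ and $j=b-M$, so that $n=j+k+b$. The attackers *push low* in a coordinate if they send values below every possible benign value. The retained values are then the benign ones of ranks $j+1,\dots,j+k$. *Pushing high* is defined symmetrically and retains ranks $b+1,\dots,b+k$. Any other action gives an aggregate between these two.

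### D.1 A distribution with large selection bias

A bar denotes the mean over a batch of $B$ i.i.d. samples.

**Lemma 5.** *There are a finitely valued random variable $\xi$ with dyadic probabilities and a function $\psi$ of $\xi$, with $\mathbb E\psi=0$ and $\mathbb E\psi^2=1$, such that:*

1. *$\bar\psi$ is determined by $\bar\xi$;*
2. *if $n$ independent batches are sorted by increasing $\bar\xi$, the average of $\bar\psi$ over ranks $j+1,\dots,j+k$ has expectation $-s$, where $s>0$ and $s^2\ge c\chi/B$ for a universal $c>0$.*

*Proof.* In both constructions below, $s$ is continuous in the probabilities. We can therefore make them dyadic at the end, at the cost of halving $c$. Put $h=k+\sqrt j$.

*Case 1: $h>n/108$.* Since $\sqrt j\le\sqrt n$ and $k\ge1$, we have $k\ge n/216^2$. Let $\xi$ be Bernoulli with mean $p=bk/(2n^2B)$, and let $\psi=(\xi-p)/\sqrt{p(1-p)}$.

A batch with $\bar\xi>0$ is retained only if at least $b$ other batches have $\bar\xi>0$. This event is independent of the given batch. By Markov's inequality, its probability is at most $nBp/b$. The retained average of $\bar\xi$ therefore has mean at most
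$$\frac nk\cdot p\cdot\frac{nBp}b=\frac p2 .$$
It follows that
$$s^2\ge\frac p4\ge\frac{k^2}{16n^2}\cdot\frac\chi B .$$

*Case 2: $h\le n/108$.* Let $\xi$ take the values $-(B+1),-1,0$ with probabilities $p_0,p,1-p_0-p$. The batch sum determines how often each value occurs, which gives property 1.

Call a batch *low* if it contains $-(B+1)$. Call it *middle* if it is not low and contains $-1$. In the sorted order, low batches come first and middle batches second. Let $\pi_0$ and $\pi_1$ be their probabilities, so that $(1-p_0)^B=1-\pi_0$ and $(1-p_0-p)^B=1-\pi_0-\pi_1$. Choose $p_0$ and $p$ to satisfy
$$n\pi_0=(j-2\sqrt j)_+,\qquad n(\pi_0+\pi_1)=j+7h .$$
Since $j\le n/2$, we have $\pi_0+\pi_1\le2/3$. Also $\pi_1\le9h/n$. The mean value theorem gives $\pi_1\ge Bp(1-\pi_0-\pi_1)$, and hence
$$Bp\le27h/n\le1/4 .$$

By Chebyshev's inequality, more than $j$ batches are low with probability at most $1/4$. Fewer than $j+k$ batches are low or middle with probability at most $(j+7h)/(6h)^2\le1/4$. So with probability at least $1/2$, all retained batches are middle.

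The expected fraction of retained samples equal to $-1$ is therefore at least $1/(2B)$. Taking $\psi=(p-\mathbf 1\{\xi=-1\})/\sqrt{p(1-p)}$ gives $s\ge1/(4B\sqrt p)$, and so $s^2\ge n/(432Bh)$. Finally, $\chi\le K/\max\{k,\sqrt j\}\le4n/h$. ∎

### D.2 Construction of the two systems

**Parameters.** Take $\xi,\psi,s$ from Lemma 5. The expected trimmed mean of the values $\bar\xi$ is strictly larger under a high push than under a low push. Indeed, with positive probability, $b$ batches take the smallest possible value and all others take the largest. Apply an increasing affine map to $\xi$ so that the expectation is $0$ under a low push and $1$ under a high push.

By (3), we can choose $\alpha<\alpha'<\beta'<\beta$ such that
$$\gamma:=\frac{\beta'-\alpha'}2\sqrt{1+s^2}-\frac{\alpha'+\beta'}2>0 .$$
Choose $t$ with $\cos2t-s\sin2t=-\sqrt{1+s^2}$, and put $\phi=\cos t+\psi\sin t$. Then $\mathbb E\phi=\cos t$, $\mathbb E\phi^2=1$, and
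$$\alpha'+(\beta'-\alpha')\cos t\,(\cos t-s\sin t)=-\gamma. \tag{7}$$

The batch mean $\bar\xi$ takes finitely many values and determines $\bar\phi$. We can therefore fix $A$ so large that $A\bar\xi+(\beta'-\alpha')X\cos t\,\bar\phi$ is increasing in $\bar\xi$ for every $X\in[0,1]$.

**Coordinates.** Let $Q$ be a large power of two. Realize $\xi$ and $\phi$ as functions of a uniform element of the field $\mathbb F_Q$. Index $d_0=Q^{KB}$ coordinates by the polynomials $g$ over $\mathbb F_Q$ of degree less than $KB$. By interpolation, the values of a uniform $g$ at up to $KB$ distinct points are independent and uniform. This is the standard construction of limited independence [15].

For $i\in\mathbb F_Q$, define vectors in $\mathbb R^{d_0}$ by
$$\boldsymbol\xi_i=d_0^{-1/2}\big(\xi(g(i))\big)_g,\qquad \boldsymbol\phi_i=d_0^{-1/2}\big(\phi(g(i))\big)_g,\qquad \mathbf e=d_0^{-1/2}(1)_g .$$
Then $\|\boldsymbol\phi_i\|=1$, $\langle\boldsymbol\phi_i,\mathbf e\rangle=\cos t$ and $\|\boldsymbol\xi_i\|^2=\mathbb E\xi^2$.

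Write $\theta=(x,y_+,y_-)\in\mathbb R^{3d_0}$, with $X=\langle x,\mathbf e\rangle$ and $Y_\pm=\langle y_\pm,\mathbf e\rangle$. Put $Y_0=3\eta/(1-\eta\alpha')$, which exceeds $\eta$. Let
$$\Theta=\{(X\mathbf e,Y_+\mathbf e,Y_-\mathbf e):X\in[0,1],\ Y_\pm\in[0,Y_0]\}.$$
The initial model has $X=0$ and $Y_\pm=Y_0$.

**Loss and data.** A benign data point is a pair $(i,\sigma)$ with $i\in\mathbb F_Q$ and $|\sigma|\le\delta_0$. We embed $i$ as a standard basis vector. The loss at this point is
$$\frac{\alpha'}2\|\theta\|^2+\frac{\beta'-\alpha'}2\langle\boldsymbol\phi_i,x\rangle^2+A\langle\boldsymbol\xi_i,x\rangle+\langle2\mathbf e+\boldsymbol\xi_i,\ y_++y_-\rangle-\sigma X(Y_+-Y_-).$$

For all benign workers, $i$ is uniform. The simulator has $\sigma=0$, and the two true systems have $\sigma=\delta$ and $\sigma=-\delta$. Assumption 1 follows.

The attackers hold one further data point, embedded as another basis vector, with loss $\frac{\alpha'}2\|\theta\|^2+A'X$. Note that $f(0)=0$. The function $X\mapsto f(X\mathbf e,0,0)$ does not depend on $Q$ or $\sigma$. Fix $A'$ so large that it is increasing on $[0,1]$ and $F:=f(\mathbf e,0,0)\ge1$.

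The Hessian of the term containing $\sigma$ has norm $\sqrt2|\sigma|$. Choose $\delta_0\le1/2$ with $\sqrt2\,\delta_0\le\min\{\alpha'-\alpha,\beta-\beta'\}$. All Hessians then have eigenvalues in $[\alpha,\beta]$. On $\Theta$, the losses and gradients are bounded and Lipschitz in $\sigma$, uniformly in $Q$. Data points with different indices are at distance at least $1$. Hence Assumption 2 holds with $L,L_z,D$ independent of $Q$, $\delta$ and $H$.

### D.3 The induced dynamics

Let $\mathcal E$ be the event that, within each of the $H$ rounds, the $nB$ benign indices are distinct. Then $\Pr(\mathcal E^c)\le H(KB)^2/Q$. Choose $Q=O(H)$ so that this is at most $1/(18LD)$. The dimension is then $O(H^{KB})$.

At a point of $\Theta$, coordinate $g$ of a benign batch gradient in the $x$ block equals $d_0^{-1/2}$ times
$$\alpha'X+(\beta'-\alpha')X\cos t\,\bar\phi+A\bar\xi-\sigma(Y_+-Y_-).$$
Here the bars average $\phi(g(i))$ and $\xi(g(i))$ over the batch. By the choice of $A$, the batches are ordered by $\bar\xi$.

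Projection onto $\Theta$ takes the inner product of each block with $\mathbf e$ and clips the result. The inner product averages over $g$. On $\mathcal E$, this average is exactly the expectation over independent samples of $\xi$. Lemma 5, the normalization of $\xi$ and (7) now give
$$X^{\rm new}\le\operatorname{clip}_{[0,1]}\big((1+\eta\gamma)X+\eta\sigma(Y_+-Y_-)\big), \tag{8}$$
with equality when the attackers push low throughout the $x$ block. Likewise,
$$Y_\pm^{\rm new}=\operatorname{clip}_{[0,Y_0]}\big((1-\eta\alpha')Y_\pm-\eta(2+\tau_\pm\mp\sigma X)\big), \tag{9}$$
where $\tau_\pm\in[0,1]$. A low push throughout the corresponding block gives $\tau_\pm=0$, and a high push gives $\tau_\pm=1$.

Use superscripts for time. On $\mathcal E$, under any policy,
$$X^1=0,\qquad Y^1_\pm=\eta(1-\tau_\pm)\in[0,\eta].$$
Since $1-\eta\alpha'\le2$ and $|\sigma X|\le1$, equation (9) gives $Y_\pm=0$ at every time from $2$ onward. By (8), $X$ remains $0$ forever unless $\sigma(Y_+^1-Y_-^1)>0$. Therefore, for $H\ge2$,
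$$f(\theta^H)\le F\cdot\mathbf 1\{\sigma(Y_+^1-Y_-^1)>0\}\quad\text{on }\mathcal E. \tag{10}$$

### D.4 The performance gap

Attackers who know $\sigma$ can choose their first pushes so that $\sigma(Y_+^1-Y_-^1)=\eta\delta$. They can also push low in the $x$ block in every round. On $\mathcal E$, equation (8) then gives
$$X^H=\min\{1,\ \eta^2\delta(1+\eta\gamma)^{H-2}\}.$$
This equals $1$ for $H\ge C\ln(1/\delta)$, with a suitable constant $C$. Since $|f|\le LD$ on $\Theta$, the optimal expected final objective in either system is at least $F-2LD\Pr(\mathcal E^c)$.

Now fix any policy. At $\theta^0$, the gradient of $\sigma X(Y_+-Y_-)$ vanishes. The first round therefore has the same law in both systems. In at least one of them, the event in (10) has probability at most $1/2$. In that system, the policy's expected final objective is at most $F/2+LD\Pr(\mathcal E^c)$. Hence
$$\mathrm{Gap}\ge\frac F2-3LD\Pr(\mathcal E^c)\ge\frac12-\frac16=\frac13 .\qquad∎$$
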